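# Online Learning with Partly Stochastic Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Online classification is governed by the VC dimension when the features are i.i.d., and by the Littlestone dimension when they are adversarial. We determine what governs it when every example has features of both kinds: nature draws one part, and an adaptive adversary who sees that part chooses the rest. We prove that a class is learnable if and only if a new combinatorial parameter, its *shuffle dimension*, is finite. This holds whether or not the learner knows the distribution of the stochastic part. When the distribution is known, the minimax regret of every nontrivial class is either $\Theta(T)$ or $T^{1/2+o(1)}$. The model behaves differently from both of its endpoints. Some classes meet both classical conditions and are not learnable. Others are learnable but do not admit $O(\sqrt T)$ regret, even on noiseless data.

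## 1 Introduction

Learning theory usually treats an example as wholly random or wholly adversarial. Many prediction problems fit neither description. A fraud detector sees some fields that are set by the environment and others that are filled in by the person being screened. An attacker may receive a random input and modify it within limits that depend on that input. In each case one part of the example has a stable distribution, while the other is chosen strategically, with knowledge of the first part and of the past.

We model this by a class $\mathcal H$ of binary functions of a pair $(x,a)$. The $x$'s are i.i.d., and the $a$'s and the labels are adversarial. If $a$ is absent, the learnable classes are those of finite VC dimension (Lazaric and Munos, 2009). If $x$ is absent, they are those of finite Littlestone dimension (Littlestone, 1988; Ben-David et al., 2009). *Which classes are learnable when both are present, and at what rate?*

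**The limits of the classical dimensions.** Two conditions are clearly necessary. The class must have finite VC dimension, and its *slices* $\{h(x,\cdot):h\in\mathcal H\}$ must have bounded Littlestone dimension. We will see that together they are not sufficient. Finite Littlestone dimension of the whole class is sufficient, but it is not necessary.

*Example. Let the inputs be binary strings whose length $x$ is random and whose content $a$ is adversarial. A prefix rule accepts exactly the prefixes of one hidden infinite string. Prefix rules have infinite Littlestone dimension: given lengths $1,2,3,\ldots$ in this order, the adversary can ask about a new bit in every round. When the lengths are random, the adversary has to wait for the lengths it needs, and the optimal number of mistakes turns out to be $\Theta(\sqrt T)$.*

**Our approach: shattering in every order.** In the example, the adversary is weak because it depends on the order of arrival. We therefore ask for the largest multiset of $x$'s on which the adversary can keep both labels possible *in whatever order the elements arrive, without knowing that order in advance*. Its size is the shuffle dimension. A large multiset of this kind plainly prevents learning. Our main work is the converse. To cause linear regret, an adversary only needs to exploit a small and changing fraction of the arrivals, whereas shattering requires it to exploit all of them.

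### 1.1 Our Results

Let $d$ be the shuffle dimension of $\mathcal H$.

- **Characterization:** If $d=\infty$, every learner suffers linear regret, even on noiseless data with a known distribution. If $d<\infty$, regret $T^{5/6+o(1)}$ is achievable with no knowledge of the distribution (Theorems 3.1 and 4.6).
- **Optimal exponent:** If $1\le d<\infty$ and the distribution is known, the minimax regret is $T^{1/2+o(1)}$ (Theorem 4.3). No exponent strictly between $1/2$ and $1$ occurs.
- **Separations:** The two classical conditions do not imply learnability, the exponent $1/2$ is needed even on noiseless data, and the $o(1)$ cannot be removed (Theorem 4.7).

| Features | Dimension | Mistakes on noiseless data | Regret, known distribution | Regret, unknown distribution |
|---|---|---|---|---|
| Stochastic | VC | $O(\log T)$ | $\Theta(\sqrt T)$ | $\widetilde O(\sqrt T)$ |
| Adversarial | Littlestone | $O(1)$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
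| Both (this paper) | Shuffle | at most $T^{1/2+o(1)}$, exponent tight | $T^{1/2+o(1)}$ | at most $T^{5/6+o(1)}$ |

*Table 1: Rates for a fixed class whose dimension is finite and positive. The mistake bounds assume a known distribution.*

Our results are information-theoretic, and their constants depend on $d$. We do not know the exact size of the $T^{o(1)}$ factor, or whether the exponent $5/6$ can be improved.

### 1.2 Related Work

For stochastic features with adversarial labels, see Lazaric and Munos (2009), Rakhlin et al. (2011), and Wu and Szpankowski (2026). The optimal regret for adversarial features is due to Alon et al. (2021). Smoothed analysis (Haghtalab et al., 2021) interpolates between the two models by constraining the law of the entire feature vector. Blanchard et al. (2026) characterize the constraints under which every VC class is learnable. Fixing one marginal is not such a constraint, since thresholds on the adversarial part remain unlearnable. Hanneke and Shaeiri (2026) introduce another variant of the Littlestone dimension for a different protocol.

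The closest work concerns general distributionally constrained adversaries, which include our model when the distribution is known. Rakhlin et al. (2011) bound the regret by a distribution-dependent sequential Rademacher complexity. Blanchard and Kpotufe (2025) characterize learnability by parameters that depend on the constraint and on a scale. The rank in Section 3 is a parameter of that kind. What we add is that a single distribution-free integer controls the rank for all distributions and all scales, with the optimal exponent. To our knowledge, neither this characterization nor the gap in the possible rates was known.

Shattering in all orders appears in the VC dimension of sets of permutations (Raz, 2000), which Cibulka and Kynčl (2012) relate to Davenport–Schinzel sequences. One of our lower bounds uses that connection. Our bound on the rank has the same form as the bounds of Korándi et al. (2019) for forbidden ordered patterns. We credit the algorithmic tools where they are used.

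## 2 Model and Preliminaries

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X\times\mathcal A}$ be nonempty, and let $\mu$ be a distribution on $\mathcal X$. To avoid questions of measurability, we take $\mathcal X$ and $\mathcal A$ to be countable. In each round $t=1,\ldots,T$:

1. Nature draws $x_t\sim\mu$, independently of the past.
2. The adversary sees $x_t$ and the past, and chooses $a_t\in\mathcal A$.
3. The learner sees $(x_t,a_t)$ and chooses $p_t\in[0,1]$.
4. The adversary reveals $y_t\in\{0,1\}$, and the learner loses $|p_t-y_t|$.

The loss is the probability of a mistake when predicting $1$ with probability $p_t$. Both players may randomize, and we assume $T\ge2$. The *regret* is
$$\mathbb E\Big[\sum_{t=1}^T|p_t-y_t|-\min_{h\in\mathcal H}\sum_{t=1}^T|h(x_t,a_t)-y_t|\Big].$$

### 2.1 Notations

- $\mathrm{Reg}_T(\mathcal H)$ is the supremum over $\mu$ of the minimax regret when the learner knows $\mu$. $\mathrm{Reg}^{\mathrm u}_T(\mathcal H)$ is the minimax regret when one learner must handle every $\mu$.
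- $M_T(\mathcal H)$ is defined like $\mathrm{Reg}_T(\mathcal H)$, but for *realizable* adversaries, whose examples are always consistent with some $h\in\mathcal H$. Thus $M_T\le\mathrm{Reg}_T\le\mathrm{Reg}_T^{\mathrm u}$. In each setting, *learnable* means that the quantity is $o(T)$.
- For an example $z=(x,a,y)$ and $f:\mathcal X\times\mathcal A\to[0,1]$, let $\ell(f,z)=|f(x,a)-y|$. This is affine in $f$.
- For $V\subseteq\mathcal H$, let $V^b_{x,a}=\{h\in V:h(x,a)=b\}$. For a family $\mathcal F$ of subclasses, the set of points at which $V$ *splits into* $\mathcal F$ is
$$\mathrm{Sp}(V,\mathcal F)=\{x:\text{ for some }a,\ V^0_{x,a}\in\mathcal F\text{ and }V^1_{x,a}\in\mathcal F\}.$$
- $C$ denotes an absolute constant and $C_d$ a constant depending only on $d$. Their values may change between statements.

### 2.2 The Shuffle Dimension

**Definition 2.1 (Shuffle Dimension).** A class $V$ *shuffle-shatters* the empty multiset if $V\ne\emptyset$. It shuffle-shatters a nonempty finite multiset $B$ of points of $\mathcal X$ if, for every $x\in B$, there is an $a\in\mathcal A$ such that both $V^0_{x,a}$ and $V^1_{x,a}$ shuffle-shatter $B$ with one copy of $x$ removed. The shuffle dimension $\mathrm{SD}(\mathcal H)$ is the supremum of the sizes of the multisets that $\mathcal H$ shuffle-shatters.

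If $\mathcal H$ shatters points $(x_i,a_i)$ in the usual sense, then it shuffle-shatters the $x_i$. It shuffle-shatters $k$ copies of $x$ exactly when the slice at $x$ has Littlestone dimension at least $k$. Fixing one order of a shuffle-shattered multiset gives a mistake tree. Hence
$$\max\Big\{\mathrm{VC}(\mathcal H),\ \sup_x\mathrm{Ldim}(\text{slice at }x)\Big\}\le\mathrm{SD}(\mathcal H)\le\mathrm{Ldim}(\mathcal H).$$
The shuffle dimension equals the VC dimension when $|\mathcal A|=1$, and the Littlestone dimension when $|\mathcal X|=1$. It is zero only when $|\mathcal H|=1$, a case we exclude from now on.

### 2.3 Standard Tools

We use the following four results without proof.

**Fact 2.2 (VC Inequality; see Vershynin, 2018, Section 8.3).** For a class of binary functions of VC dimension at most $v$, where $v\ge1$, the expected largest difference between a true mean and its empirical mean on $n$ i.i.d. samples is at most $C\sqrt{v/n}$.

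**Fact 2.3 (Assouad, 1983).** If $\mathrm{VC}(\mathcal H)\le d$, the class of evaluation maps $h\mapsto h(x,a)$ has VC dimension less than $2^{d+1}$.

**Fact 2.4 (Fan, 1953).** Let $\mathcal K$ be a compact convex set in a Hausdorff topological vector space, and let $\mathcal P$ be a convex set. If $F:\mathcal K\times\mathcal P\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_{\mathcal K}\sup_{\mathcal P}F=\sup_{\mathcal P}\min_{\mathcal K}F$.

**Fact 2.5 (Hart and Sharir, 1986).** Let $\mathrm{DS}(n)$ be the greatest length of a word over $n$ letters with no equal adjacent letters and no subsequence $uvuvu$ with $u\ne v$. Then $\mathrm{DS}(n)=\Theta(n\alpha(n))$, where $\alpha$ is the inverse Ackermann function. In particular, $\mathrm{DS}(n)/n\to\infty$ and $\mathrm{DS}(n)=o(n^2)$.

## 3 Partly Stochastic Learning: The Realizable Case

We begin with the easy direction of the characterization. The proofs for this section are in Appendix A.

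**Theorem 3.1 (Necessity).** *If $\mathrm{SD}(\mathcal H)\ge T$, then $M_T(\mathcal H)\ge T/4$.*

For the upper bound, we count only those splits that are available to the adversary with probability at least $\varepsilon\in(0,1]$. Let $\mathcal R_0$ be the family of nonempty subclasses of $\mathcal H$, and let
$$\mathcal R_{j+1}=\{V\subseteq\mathcal H:\mu(\mathrm{Sp}(V,\mathcal R_j))\ge\varepsilon\}.$$
By induction, these families are decreasing in $j$ and closed under passing to larger subclasses. The *rank* $r_\varepsilon(V)$ is the supremum of the $j$ with $V\in\mathcal R_j$, and $r_\varepsilon(\emptyset)=-1$.

Let $V$ be nonempty and of finite rank. Its *favored label* at $(x,a)$ is the $b$ that maximizes $r_\varepsilon(V^b_{x,a})$, with ties going to $0$. We call $x$ *exceptional* for $V$ if $x\in\mathrm{Sp}(V,\mathcal R_{r_\varepsilon(V)})$. Our first algorithm is the standard optimal algorithm of Littlestone (1988), run with this rank.

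> **Algorithm 1: Rank learner**
>
> **Input:** $\mu$ and $\varepsilon$.
>
> Start with $V=\mathcal H$. In round $t$, predict the favored label of $V$ at $(x_t,a_t)$. Then replace $V$ by $V^{y_t}_{x_t,a_t}$.

**Lemma 3.2 (Mistakes of the Rank Learner).** *Suppose $r_\varepsilon(\mathcal H)<\infty$. The exceptional points of a nonempty $V\subseteq\mathcal H$ have measure less than $\varepsilon$. If $x$ is not exceptional and $b$ is not favored at $(x,a)$, then $r_\varepsilon(V^b_{x,a})<r_\varepsilon(V)$. Consequently, Algorithm 1 makes at most $r_\varepsilon(\mathcal H)+\varepsilon T$ mistakes in expectation against any realizable adversary.*

The next theorem is the core of the paper. The exponent of $1/\varepsilon$ in it is $1+o(1)$, however large the dimension is.

**Theorem 3.3 (Rank Bound).** *If $\mathrm{SD}(\mathcal H)=d<\infty$, then for every $\mu$ and every $\varepsilon\in(0,1]$,*
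$$r_\varepsilon(\mathcal H)\le\frac1\varepsilon\exp\Big(C_d\,\big(\ln(2/\varepsilon)\big)^{1-1/d}\Big).$$

The proof cuts the range of ranks into stretches. If the splits available within a stretch cover a large measure, the whole stretch counts as one step at a coarser scale. Otherwise the splits are concentrated, and induction on the dimension finds a set $G$ from which $d$ points can be shattered in any order. Since no further point can be added, part of $G$ must become unsplittable in some subclass. Such a loss is permanent, so it can happen only a limited number of times.

Taking $\varepsilon=T^{-1/2}$ gives the following.

**Corollary 3.4.** *If $\mathrm{SD}(\mathcal H)=d<\infty$, then $M_T(\mathcal H)\le\sqrt T\exp\big(C_d(\ln T)^{1-1/d}\big)$.*

## 4 Partly Stochastic Learning: The Agnostic Case

We now allow arbitrary labels. Until Section 4.2 we assume $\mathrm{SD}(\mathcal H)=d<\infty$. The proofs for this section are in Appendix B.

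It will be useful to prove slightly more than the model requires. Call a random sequence of examples $z_1,\ldots,z_T$ *$\mu$-bounded* if
$$\mathbb P(x_t\in E\mid z_1,\ldots,z_{t-1})\le2\mu(E)\qquad\text{for all }t\text{ and }E\subseteq\mathcal X.$$
Every adversary in our model produces such a sequence.

Following Ben-David et al. (2009), we build experts that guess when the rank learner should be corrected. There is one *$\varepsilon$-expert* for each $I\subseteq[T]$ with $|I|\le r_\varepsilon(\mathcal H)$. It keeps a class $V$, initially $\mathcal H$. In rounds outside $I$, it predicts the favored label and leaves $V$ unchanged. In rounds in $I$, it predicts the other label $b$, and replaces $V$ by $V^b_{x_t,a_t}$ if that class is nonempty.

**Lemma 4.1 (Accuracy of the Experts).** *On a $\mu$-bounded sequence, let $Z$ be the least integer such that every $h\in\mathcal H$ differs from some $\varepsilon$-expert in at most $Z$ rounds. Then*
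$$\mathbb EZ\le r_\varepsilon(\mathcal H)\ln(T+1)+4\varepsilon T.$$

A single scale $\varepsilon$ does not give the optimal exponent, so we chain the scales, as in Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015). At each scale we use the Prod update.

**Lemma 4.2 (Prod; Cesa-Bianchi et al., 2007).** *Let $0<\eta\le1/2$, and let $n$ actions have losses $l_t(i)\in[-1,1]$. Start with unit weights, and multiply the weight of $i$ by $1-\eta l_t(i)$ after round $t$. If $\bar l_t$ is the weighted average loss in round $t$, then for every $i$,*
$$\sum_t\big(\bar l_t-l_t(i)\big)\le\frac{\ln n}{\eta}+\eta\sum_tl_t(i)^2.$$

> **Algorithm 2: Chained learner**
>
> **Input:** $\mu$ and $T$.
>
> Let $S=\lceil\frac12\log_2T\rceil$. Let $\mathcal E_0$ contain only the expert that always predicts $0$. For $1\le s\le S$, let $\mathcal E_s$ be the set of $2^{-s}$-experts, and keep Prod weights on $\mathcal E_s\times\mathcal E_{s-1}$ with $\eta_s=2^s/(4\sqrt T)$. Write $e_t$ for the prediction of expert $e$ in round $t$. In round $t$:
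>
> 1. Let $v_{t,s}$ be the weighted average of $e_t-e'_t$ over $(e,e')\in\mathcal E_s\times\mathcal E_{s-1}$, and let $v_t=\sum_sv_{t,s}$.
> 2. Predict the point $p_t$ of $[0,1]$ nearest to $v_t$.
> 3. Let $g_t=\operatorname{sign}(v_t-y_t)$, and charge each pair $(e,e')$ the loss $g_t(e_t-e'_t)$.

**Theorem 4.3 (Regret with a Known Distribution).** *On every $\mu$-bounded sequence, Algorithm 2 has regret at most*
$$\rho_T:=\sqrt T\,(\ln T)^2\exp\big(C_d(\ln T)^{1-1/d}\big).$$
*Moreover, $\mathrm{Reg}_T(\mathcal H)=\Omega(\sqrt T)$. Hence $\mathrm{Reg}_T(\mathcal H)=T^{1/2+o(1)}$.*

### 4.1 An Extension: Learning Without Knowing the Distribution

It is tempting to replace $\mu$ by the empirical distribution of the past. But the adversary has seen the past too, and may choose $a_t$ so that those points are unrepresentative. We get around this by predicting with mixtures of hypotheses from $\mathcal H$. Such a mixture can be estimated uniformly over all $(x,a)$, and then the adversary's knowledge of the sample does no harm.

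In this subsection we replace $\mathcal H$ by its closure in the product topology. This makes it compact and changes no restriction to a finite set, so it changes neither the regret nor the dimensions.

Fix $m\ge2$ and a *pool* $Q\in\mathcal X^{2m}$. The *pool game* has $m$ rounds. In round $j$ the learner first picks $h_j\in\mathcal H$. Then an index $i_j$ is drawn uniformly from the unused indices. The adversary, who does not see the learner's picks, completes $x_j=Q_{i_j}$ to an example $z_j$.

**Lemma 4.4 (Value of the Pool Game).** *For each $Q$ there is a map $q_Q$ from histories $(i_1,z_1,\ldots,i_{j-1},z_{j-1})$ to distributions on $\mathcal H$ with the following property. If each $h_j$ is drawn from $q_Q$ of the current history, then against every adversary*
$$\mathbb E\Big[\sum_{j=1}^m\ell(h_j,z_j)-\min_{h\in\mathcal H}\sum_{j=1}^m\ell(h,z_j)\Big]\le2\rho_m.$$

We use this strategy through a random playout (Rakhlin et al., 2012), with past features supplying the playout as in Wu et al. (2024).

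> **Subroutine: Draw$(z_1,\ldots,z_{j-1})$**
>
> Choose distinct $i_1,\ldots,i_{j-1}\in[2m]$ uniformly at random. Set $Q_{i_s}=x_s$ for $s<j$, and fill the rest of $Q$ with fresh samples from $\mu$. Output $h\sim q_Q(i_1,z_1,\ldots,i_{j-1},z_{j-1})$.

Let $f_j:\mathcal X\times\mathcal A\to[0,1]$ be the pointwise mean of this output. It depends only on $\mu$ and on $z_{<j}=(z_1,\ldots,z_{j-1})$.

**Lemma 4.5 (Regret of the Mean Predictor).** *If each $x_j$ has law $\mu$ given $z_{<j}$, then*
$$\mathbb E\Big[\sum_{j=1}^m\ell(f_j,z_j)-\min_{h\in\mathcal H}\sum_{j=1}^m\ell(h,z_j)\Big]\le2\rho_m+C\sqrt{dm}.$$

We approximate $f_j$ by an average of draws, using the dual VC dimension as Moran and Yehudayoff (2016) do. To keep the samples fresh, we interleave many copies of the learner.

> **Algorithm 3: Interleaved learner**
>
> **Input:** $T\ge27$.
>
> Let $m$ be the largest integer with $(m+1)(2m^2+1)\le T$, and let $N=2m^2+1$. For $i\in[N]$, *thread* $i$ consists of rounds $i+N,i+2N,\ldots,i+mN$.
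>
> In a round of a thread, call Draw $m$ times on the earlier examples of that thread. Supply the calls with disjoint groups of $2m$ points, taken from the $x$'s of the preceding $2m^2$ rounds. Predict with the average of the $m$ hypotheses.
>
> In all other rounds, predict $0$.

**Theorem 4.6 (Regret with an Unknown Distribution).** *For every $\mu$ and every adversary, Algorithm 3 has regret*
$$O\big(m^2(\rho_m+2^{d/2}\sqrt m)\big)=T^{5/6+o(1)}.$$

Together with Theorem 3.1, this completes the characterization. Each of $M_T$, $\mathrm{Reg}_T$ and $\mathrm{Reg}^{\mathrm u}_T$ is $o(T)$ if and only if the shuffle dimension is finite.

### 4.2 A Separation: Partly Stochastic vs. Classical Online Learning

At both classical endpoints, a learnable class admits $O(\log T)$ mistakes on realizable data, and $O(\sqrt T)$ regret when $\mu$ is known. Neither property survives in our model, and neither does the sufficiency of the classical dimensions.

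**Theorem 4.7.**

1. *There is a class of VC dimension $1$, all of whose slices have Littlestone dimension at most $1$, with $M_T\ge T/4$ for every $T$.*
2. *The class of prefix rules has shuffle dimension $1$ and $M_T=\Theta(\sqrt T)$.*
3. *There is a class of finite shuffle dimension with $\limsup_{T\to\infty}M_T/\sqrt T=\infty$.*

## References

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. (2021). Adversarial laws of large numbers and optimal regret in online classification. *STOC*.

Assouad, P. (1983). Densité et dimension. *Annales de l'Institut Fourier*.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. (2009). Agnostic online learning. *COLT*.

Blanchard, M. and Kpotufe, S. (2025). Distributionally-constrained adversaries in online learning. arXiv preprint.

Blanchard, M., Shetty, A., and Rakhlin, A. (2026). Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.

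Cesa-Bianchi, N. and Lugosi, G. (1999). On prediction of individual sequences. *Annals of Statistics*.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.

Cibulka, J. and Kynčl, J. (2012). Tight bounds on the maximum size of a set of permutations with bounded VC-dimension. *Journal of Combinatorial Theory, Series A*.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*.

Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. *COLT*.

Haghtalab, N., Roughgarden, T., and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. *FOCS*.

Hanneke, S. and Shaeiri, A. (2026). A theory of adversary-directed online learning. arXiv:2612.00319.

Hart, S. and Sharir, M. (1986). Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. *Combinatorica*.

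Korándi, D., Tardos, G., Tomon, I., and Weidert, C. (2019). On the Turán number of ordered forests. *Journal of Combinatorial Theory, Series A*.

Lazaric, A. and Munos, R. (2009). Hybrid stochastic-adversarial on-line learning. *COLT*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*.

Moran, S. and Yehudayoff, A. (2016). Sample compression schemes for VC classes. *Journal of the ACM*.

Rakhlin, A., Shamir, O., and Sridharan, K. (2012). Relax and randomize: From value to algorithms. *NeurIPS*.

Rakhlin, A., Sridharan, K., and Tewari, A. (2011). Online learning: Stochastic, constrained, and smoothed adversaries. *NeurIPS*.

Raz, R. (2000). VC-dimension of sets of permutations. *Combinatorica*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, C., Sima, J., and Szpankowski, W. (2024). Oracle-efficient hybrid online learning with unknown distribution. *COLT*.

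Wu, C. and Szpankowski, W. (2026). Tight stochastic sequential covers for general VC classes with unknown i.i.d. features. arXiv:2611.00788.

## A Appendix for the Realizable Case

### A.1 Proofs of Theorem 3.1 and Lemma 3.2

**Proof of Theorem 3.1.** Take a shuffle-shattered multiset with $k\ge T$ entries, and let $\mu$ be the law of a uniformly random entry. On seeing $x_t$, the adversary picks a uniformly random entry equal to $x_t$. The picked entries are then i.i.d. and uniform.

The adversary maintains that the class of consistent hypotheses shuffle-shatters the entries not yet picked. If the current entry is new, it plays the $a$ given by Definition 2.1 and a fair coin as the label. Otherwise it repeats the example used earlier for that entry. The sequence is realizable.

Each new entry costs the learner $1/2$ in expectation. The expected number of new entries is at least $\sum_{t=1}^T(1-(t-1)/k)\ge T/2$. ∎

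**Proof of Lemma 3.2.** Let $r=r_\varepsilon(V)$. The first claim restates $V\notin\mathcal R_{r+1}$. If $x$ is not exceptional, then for every $a$ one of the two restrictions has rank less than $r$. The label that is not favored has the smaller rank, which gives the second claim.

The rank of the algorithm's class never increases and stays nonnegative. So at most $r_\varepsilon(\mathcal H)$ mistakes occur in rounds where $x_t$ is not exceptional. The class is determined before $x_t$ is drawn, so the expected number of other rounds is at most $\varepsilon T$. ∎

### A.2 Proof of Theorem 3.3

Fix $\mathcal H$ and $\mu$, and let $c=2^{d+1}(d+1)!$. For $G\subseteq\mathcal X$ of positive measure and a family $\mathcal F$ of subclasses, define
$$\Gamma_G(\mathcal F)=\big\{W\subseteq\mathcal H:\ \mu\big(G\setminus\mathrm{Sp}(W,\mathcal F)\big)\le\mu(G)/c\big\}.$$
These are the classes that split into $\mathcal F$ at nearly every point of $G$. The operator $\Gamma_G$ is monotone in $\mathcal F$. We write $\Gamma_G^k$ for its $k$-th iterate.

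**Lemma A.1.** *For every $G$ of positive measure, $\Gamma_G^{d+1}(\mathcal R_0)$ is empty.*

**Proof.** Suppose it is not. For $0\le j\le d+1$, let $\beta_j$ be the supremum, over $W\in\Gamma_G^j(\mathcal R_0)$, of the probability that $W$ fails to shuffle-shatter $j$ independent points from $\mu(\cdot\mid G)$. Then $\beta_0=0$.

Let $j\ge1$, and fix such a $W$ and one of the $j$ points, say $x$. With probability at least $1-1/c$, there is an $a$ for which both restrictions of $W$ at $(x,a)$ lie in $\Gamma_G^{j-1}(\mathcal R_0)$. Choose this $a$ as a function of $W$ and $x$ only. Each restriction then fails on the other $j-1$ points with probability at most $\beta_{j-1}$. A union bound over the $j$ points gives $\beta_j\le j(1/c+2\beta_{j-1})$, and so
$$\beta_j+1/c\le2j(\beta_{j-1}+1/c).$$
Therefore $\beta_{d+1}+1/c\le2^{d+1}(d+1)!/c=1$. Since $\beta_{d+1}<1$, some subclass shuffle-shatters a multiset of size $d+1$. Then so does $\mathcal H$, a contradiction. ∎

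The induction needs a more flexible object than the rank.

**Definition A.2 (Ladder).** A *ladder under $V$* of length $R$ is a sequence $\mathcal F_0\supseteq\cdots\supseteq\mathcal F_R$ of families of nonempty subclasses of $V$ such that:

- $V\in\mathcal F_R$;
- if $W\in\mathcal F_j$ and $W\subseteq W'\subseteq V$, then $W'\in\mathcal F_j$.

The ladder has *width* $\varepsilon$ if $\mu(\mathrm{Sp}(W,\mathcal F_{j-1}))\ge\varepsilon$ for all $1\le j\le R$ and $W\in\mathcal F_j$. Its *support* is $\mathrm{Sp}(V,\mathcal F_0)$.

In a ladder, $\mathrm{Sp}(W,\mathcal F_j)$ is increasing in $W\subseteq V$ and decreasing in $j$.

For positive integers $k$ and $m$, let $\Lambda_k(m)$ be the least $R\ge1$ for which the following holds, or $\infty$ if there is none.

> For every $\varepsilon>0$ and every ladder of length $R$ and width $\varepsilon$ whose support has measure less than $m\varepsilon$, there is a subset $G$ of the support with $\mu(G)\ge\varepsilon$ and $\Gamma_G^k(\mathcal F_0)\ne\emptyset$.

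The same conclusion holds for longer ladders, by truncation. Also, $\Lambda_k(m)$ is nondecreasing in $m$. There are two base cases:

- $\Lambda_1(m)=1$, since we can take $G$ to be the support.
- $\Lambda_k(1)=1$ vacuously, since a ladder of length $1$ and width $\varepsilon$ has support of measure at least $\varepsilon$.

**Lemma A.3 (Recurrence).** *For all integers $k\ge2$ and $m,n\ge1$,*
$$\Lambda_k(mn)\le\Lambda_{k-1}(n)\,\big(c\,mn+\Lambda_k(m)\big).$$

**Proof.** We may assume that the right side is finite. Let $L=\Lambda_{k-1}(n)$ and $J=cmn+\Lambda_k(m)$. Consider a ladder under $V$ of length $LJ$ and width $\varepsilon$, with support of measure less than $mn\varepsilon$. Suppose, for a contradiction, that the required set $G$ does not exist.

For $W\in\mathcal F_0$, define
$$q(W)=\max\{q\le J:W\in\mathcal F_{qL}\},\qquad D(W)=\mathrm{Sp}(W,\mathcal F_0),\qquad\psi(W)=q(W)-\frac c\varepsilon\,\mu(D(W)).$$
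Call a class $W$ with $q(W)\ge1$ *wide* if $\mu\big(\mathrm{Sp}(W,\mathcal F_{(q(W)-1)L})\big)\ge n\varepsilon$.

*Step 1: a class that is not wide has a better subclass.* Suppose $q=q(W)\ge1$ and $W$ is not wide. The families
$$\mathcal B_j=\{W'\subseteq W:W'\in\mathcal F_{(q-1)L+j}\},\qquad0\le j\le L,$$
form a ladder under $W$ of width $\varepsilon$, with support of measure less than $n\varepsilon$. By the choice of $L$, there is a set $G\subseteq D(W)\subseteq D(V)$ with $\mu(G)\ge\varepsilon$ and $\Gamma_G^{k-1}(\mathcal B_0)\ne\emptyset$.

If $\mathcal B_0\subseteq\Gamma_G(\mathcal F_0)$, monotonicity gives $\Gamma_G^k(\mathcal F_0)\ne\emptyset$, contrary to our supposition. So some $W'\in\mathcal B_0$ satisfies
$$\mu(G\setminus D(W'))>\mu(G)/c\ge\varepsilon/c.$$
Both $G$ and $D(W')$ lie in $D(W)$, and $q(W')\ge q-1$. Hence
$$\mu(D(W'))<\mu(D(W))-\varepsilon/c\qquad\text{and}\qquad\psi(W')>\psi(W).\tag{1}$$

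*Step 2: passing to a wide subclass.* Every $W\in\mathcal F_0$ with $\psi(W)\ge1$ contains a wide class $W^*$ with $\psi(W^*)\ge\psi(W)$. To find it, apply Step 1 repeatedly. The condition $q\ge\psi\ge1$ is preserved. The process stops because, by (1), the nonnegative quantity $\mu(D(\cdot))$ falls by more than $\varepsilon/c$ each time.

*Step 3: a coarser ladder.* For $0\le i\le\Lambda_k(m)$, let
$$\mathcal F'_i=\{W\subseteq V:\ W\text{ contains some }W_1\in\mathcal F_0\text{ with }\psi(W_1)\ge i\}.$$
These families are nested, closed upward within $V$, and contained in $\mathcal F_0$. Since $\psi(V)>J-cmn=\Lambda_k(m)$, they form a ladder under $V$.

This ladder has width $n\varepsilon$. To see this, let $W\in\mathcal F'_i$ with $i\ge1$. By Step 2, $W$ contains a wide class $W^*$ with $\psi(W^*)\ge i$. On a set of $x$ of measure at least $n\varepsilon$, the class $W^*$ splits into two members of $\mathcal F_{(q(W^*)-1)L}$. In each of them, $q$ has fallen by at most one and $D$ has not grown, so $\psi\ge i-1$. The corresponding restrictions of $W$ contain these two classes, and therefore lie in $\mathcal F'_{i-1}$.

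The support of the new ladder lies in $D(V)$, so its measure is less than $m\cdot n\varepsilon$. By the definition of $\Lambda_k(m)$, there is a set $G\subseteq D(V)$ with $\mu(G)\ge n\varepsilon\ge\varepsilon$ and
$$\emptyset\ne\Gamma_G^k(\mathcal F'_0)\subseteq\Gamma_G^k(\mathcal F_0).$$
This is the desired contradiction. ∎

**Lemma A.4 (Solving the Recurrence).** *Let $u=3c$ and $m\ge2$, and let $\nu=\lceil(\log_um)^{1/d}\rceil$. Then $\Lambda_{d+1}(m)\le m\,u^{2d\nu^{d-1}}$.*

**Proof.** Lemma A.3 and the base cases give $\Lambda_2(n)\le cn+1\le un$ for every $n$. This settles $d=1$, so assume $d\ge2$.

Suppose that $\Lambda_{k-1}(n)\le\theta n$ with $\theta\ge2$, and put $\lambda_i=\Lambda_k(n^i)/n^i$. Then $\lambda_0=1$, and Lemma A.3 gives $\lambda_{i+1}\le\theta(cn+\lambda_i)$. Hence
$$\Lambda_k(n^i)/n^i\le\theta^i+cn(\theta+\cdots+\theta^i)\le\theta^i(1+2cn)\le un\theta^i.\tag{2}$$

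Let $n_j=u^{\nu^j}$, so that $n_j=n_{j-1}^{\nu}$. We claim that $\Lambda_{j+1}(n_j)\le n_j\,u^{(2j-1)\nu^{j-1}}$ for all $j\ge1$. The case $j=1$ was shown above. Given the claim for $j-1$, apply (2) with $k=j+1$, $n=n_{j-1}$ and $\theta=u^{(2j-3)\nu^{j-2}}$. For every $i\le\nu$ we obtain
$$\Lambda_{j+1}(n_{j-1}^i)/n_{j-1}^i\le u^{1+\nu^{j-1}+(2j-3)\nu^{j-1}}\le u^{(2j-1)\nu^{j-1}}.\tag{3}$$
The case $i=\nu$ is the claim for $j$.

Finally, $m\le n_d$ by the choice of $\nu$. So the least $i$ with $n_{d-1}^i\ge m$ satisfies $i\le\nu$ and $n_{d-1}^i\le m\,u^{\nu^{d-1}}$. The lemma follows from (3) with $j=d$ and the monotonicity of $\Lambda_{d+1}$. ∎

**Proof of Theorem 3.3.** Let $m=\lfloor1/\varepsilon\rfloor+1$, so that $2\le m\le2/\varepsilon$, and let $R=\Lambda_{d+1}(m)$. If $\mathcal H\in\mathcal R_R$, then $\mathcal R_0,\ldots,\mathcal R_R$ is a ladder of width $\varepsilon$ whose support has measure at most $1<m\varepsilon$. Then $\Gamma_G^{d+1}(\mathcal R_0)\ne\emptyset$ for some $G$, contradicting Lemma A.1.

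Thus $r_\varepsilon(\mathcal H)<\Lambda_{d+1}(m)$. Lemma A.4 finishes the proof, because $u$ depends only on $d$ and $\nu^{d-1}\le C_d(\ln m)^{1-1/d}$. ∎

## B Appendix for the Agnostic Case

### B.1 Proofs for a Known Distribution

**Proof of Lemma 4.1.** Let $Z_I$ be the number of rounds in which $x_t$ is exceptional for the current class of expert $I$.

Fix the sequence and a hypothesis $h\in\mathcal H$. Build a set $I$ round by round, including $t$ exactly when $x_t$ is not exceptional for the current class and the favored label differs from $h(x_t,a_t)$. The current class always contains $h$. By Lemma 3.2, its rank falls at each $t\in I$, so $|I|\le r_\varepsilon(\mathcal H)$. Expert $I$ agrees with $h$ in every round that is not exceptional. Hence $Z\le\max_IZ_I$.

Now fix $I$. The class of this expert at the start of round $t$ is a function of $z_{<t}$, so round $t$ is exceptional with conditional probability at most $2\varepsilon$. Therefore
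$$\mathbb E\exp(Z_I)\le(1+2\varepsilon(\mathrm e-1))^T\le\exp(4\varepsilon T).$$
There are at most $(T+1)^{r_\varepsilon(\mathcal H)}$ experts. Jensen's inequality gives $\mathbb E\max_IZ_I\le\ln\sum_I\mathbb E\exp(Z_I)$, and the lemma follows. ∎

**Proof of Lemma 4.2.** The logarithm of the final total weight is at most $\ln n-\eta\sum_t\bar l_t$. It is at least the logarithm of the final weight of $i$. Since $\ln(1+w)\ge w-w^2$ for $w\ge-1/2$, the latter is at least $-\eta\sum_tl_t(i)-\eta^2\sum_tl_t(i)^2$. Rearranging gives the claim. ∎

**Proof of Theorem 4.3.** We have $\sqrt T\le2^S\le2\sqrt T$, so every $\eta_s\le1/2$. With the constant of Theorem 3.3, put
$$\phi=\ln(T+1)\exp\Big(C_d\big(\ln(4\sqrt T)\big)^{1-1/d}\Big)\ge1.$$
Then $r_{2^{-s}}(\mathcal H)\ln(T+1)\le\phi2^s$ for $1\le s\le S$, and so $\ln|\mathcal E_s|\le\phi2^s$ for $0\le s\le S$.

Let $Z_s$ be the variable of Lemma 4.1 at scale $2^{-s}$, and let $Z_0=T$. Since $2^{2s}\le4T$,
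$$\mathbb EZ_s\le\phi2^s+4T2^{-s}\le8\phi T2^{-s}\qquad(0\le s\le S).\tag{4}$$

Fix the sequence and a best hypothesis $h$. For each $s$, choose $e^s\in\mathcal E_s$ that differs from $h$ in at most $Z_s$ rounds. Projection onto $[0,1]$ cannot increase the distance to $y_t$, and $g_t$ is a subgradient of $|\cdot-y_t|$ at $v_t$. Thus
$$|p_t-y_t|-|e_t^S-y_t|\le g_t(v_t-e^S_t)=\sum_{s=1}^Sg_t\big(v_{t,s}-(e_t^s-e_t^{s-1})\big).$$

Sum over $t$, and apply Lemma 4.2 at level $s$ to the pair $(e^s,e^{s-1})$. The squared losses of this pair sum to at most $Z_s+Z_{s-1}$. So the learner's loss exceeds that of $h$ by at most
$$Z_S+\sum_{s=1}^S\Big(\frac{2\phi2^s}{\eta_s}+\eta_s(Z_s+Z_{s-1})\Big).$$
By (4), the expectation of this is at most $8\phi\sqrt T+S(8\phi\sqrt T+6\phi\sqrt T)$. After enlarging $C_d$, this is at most $\rho_T$.

For the lower bound, take a point $(x,a)$ at which $\mathcal H$ takes both values. Let $\mu$ be the point mass at $x$, and present $(x,a)$ with fair coins as labels. The regret of any learner is $\mathbb E|\mathrm{Bin}(T,\frac12)-T/2|=\Omega(\sqrt T)$. ∎

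### B.2 Proofs for Section 4.1

**Proof of Lemma 4.4.** We use the minimax and symmetrization argument of Rakhlin et al. (2011).

An adversary is a law for $(i_1,z_1,\ldots,i_m,z_m)$ under which $x_j=Q_{i_j}$ and $i_j$ is conditionally uniform on the unused indices. These constraints are linear, so the adversaries form a convex set.

A deterministic learner maps the countable set of histories to $\mathcal H$. These maps form a compact metrizable space. For a fixed adversary, the regret is continuous on this space by dominated convergence. We may therefore apply Fact 2.4 with $\mathcal K$ the set of probability measures on this space, under the weak topology. An optimal measure defines $q_Q$ through its marginals. It remains to find a good learner for each *fixed* adversary.

Let $h_j$ minimize the conditional expectation of $\ell(h,z_j)$ given the history. Let $z'_j$ be an independent draw from the conditional law of $z_j$ given the history, which has no effect on later rounds. By the choice of $h_j$ and Jensen's inequality, the regret is at most
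$$\mathbb E\sup_h\sum_j\big(\mathbb E[\ell(h,z_j)\mid\text{history}]-\ell(h,z_j)\big)\le\mathbb E\sup_h\sum_j\big(\ell(h,z_j')-\ell(h,z_j)\big).\tag{5}$$

Draw independent fair signs $\sigma_j$. Let $(w_j,w'_j)$ be $(z'_j,z_j)$ if $\sigma_j=1$, and $(z_j,z'_j)$ otherwise. Given everything from earlier rounds, $z_j$ and $z'_j$ are i.i.d. Hence $\sigma_j$ is a fair sign given the earlier rounds and $(w_j,w'_j)$. The right side of (5) is at most
$$\mathbb E\sup_h\sum_j\sigma_j\ell(h,w_j)+\mathbb E\sup_h\sum_j(-\sigma_j)\ell(h,w'_j).$$

Let $\tilde w_j$ be $w_j$ with its label flipped when $\sigma_j=1$. Then $\sigma_j\ell(h,w_j)=\mathbb 1\{\sigma_j=1\}-\ell(h,\tilde w_j)$, so the first term equals
$$\frac m2-\mathbb E\min_h\sum_j\ell(h,\tilde w_j).$$
The label of $\tilde w_j$ is a fair coin given its features and the past. So this is exactly the regret of any learner on the sequence $(\tilde w_j)$.

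Let $\mu_Q$ be the empirical distribution of $Q$. More than half of the indices are unused at the start of every round, so $(\tilde w_j)$ is $\mu_Q$-bounded. By Theorem 4.3, the first term is at most $\rho_m$. The same argument bounds the second. ∎

**Proof of Lemma 4.5.** Let $P_j$ be the law of $z_j$ given $z_{<j}$, and let $\kappa_j$ be the law of $(a_j,y_j)$ given $(z_{<j},x_j)$. Draw $Q\sim\mu^{2m}$, and play the pool game between $q_Q$ and the adversary that uses the kernels $\kappa_j$.

In this experiment $(z_1,\ldots,z_m)$ has its original law. Given $z_{<j}$, the indices $i_1,\ldots,i_{j-1}$ are uniform and distinct, and the unused entries of $Q$ are i.i.d. from $\mu$. This is the distribution generated by Draw. Hence $\mathbb E[h_j\mid z_{<j}]=f_j$.

We may generate round $j$ as follows. First use $\kappa_j$ to complete every unused entry to an example, independently of one another and of the draw of $h_j$. Then select one of these examples uniformly. Given the history, there are at least $m$ such examples, and they are i.i.d. from $P_j$. Moreover, $\mathbb E\ell(h_j,z_j)$ is the expected average loss of $h_j$ on them.

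The loss class has VC dimension $\mathrm{VC}(\mathcal H)\le d$. Fact 2.2 is uniform over $\mathcal H$, so it applies even though $h_j$ depends on $Q$. It gives
$$\mathbb E\ell(h_j,z_j)\ge\mathbb E\,\mathbb E_{z\sim P_j}\ell(h_j,z)-C\sqrt{d/m}=\mathbb E\ell(f_j,z_j)-C\sqrt{d/m}.$$
The equality holds because $\ell$ is affine and $P_j$ is a function of $z_{<j}$. Sum over $j$, and apply Lemma 4.4 for each value of $Q$. ∎

**Proof of Theorem 4.6.** Fix a thread, with examples $z_1,\ldots,z_m$. Each $x_j$ has law $\mu$ given $z_{<j}$, so Lemma 4.5 applies.

The $2m^2$ rounds preceding the thread's $j$-th round come after all of its earlier rounds. Their $x$'s are therefore i.i.d. from $\mu$ and independent of $z_{<j}$. So, given $z_{<j}$, the $m$ calls to Draw return i.i.d. hypotheses with mean $f_j$. By Facts 2.2 and 2.3, their average $\hat f_j$ satisfies
$$\mathbb E\sup_{x,a}|\hat f_j(x,a)-f_j(x,a)|\le C\sqrt{2^{d+1}/m}.$$
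This bounds $\mathbb E[\ell(\hat f_j,z_j)-\ell(f_j,z_j)]$, however the adversary chooses $z_j$. The regret on the thread is thus at most
$$2\rho_m+C\sqrt{dm}+C\sqrt{2^{d+1}m}.$$

The least total loss of a hypothesis is at least the sum of the least losses on the threads. So the total regret is at most the sum of the regrets on the $N=O(m^2)$ threads, plus the number of other rounds. By the maximality of $m$, that number is $T-mN=O(m^2)$. Finally, $m=\Theta(T^{1/3})$ and $\rho_m=m^{1/2+o(1)}$. ∎

### B.3 Proof of Theorem 4.7

Parts 1 and 3 use the same construction. Let $\mathcal X=\mathbb N$, and let $\mathcal W$ be a nonempty set of finite words over $\mathbb N$ that is closed under taking subsequences. A *labeled word* is a finite sequence of pairs $(x,b)\in\mathbb N\times\{0,1\}$. Let $\mathcal A$ consist of all labeled words and a symbol $\bot$. For each labeled word $\pi$ whose letters form a word of $\mathcal W$, define
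$$h_\pi(x,a)=\mathbb 1\{a\ne\bot,\text{ and }a\text{ followed by }(x,1)\text{ is a prefix of }\pi\}.$$
Let $\mathcal H(\mathcal W)$ be the class of these functions.

Against this class, an adversary can keep a labeled word $\pi$, initially empty, and treat each arrival in one of two ways:

- It can *pass*, by playing $a_t=\bot$ and $y_t=0$.
- If appending $x_t$ keeps the word in $\mathcal W$, it can *accept*. It plays $a_t=\pi$, draws $y_t$ as a fair coin, and appends $(x_t,y_t)$ to $\pi$.

The final $h_\pi$ is consistent with all the examples, and each accepted round costs the learner $1/2$ in expectation.

**Lemma B.1.** *The class $\mathcal H(\mathcal W)$ has VC dimension at most $1$. It shuffle-shatters a multiset if and only if every ordering of that multiset lies in $\mathcal W$.*

**Proof.** The set of $\pi$ with $h_\pi(x,a)=1$ is either empty or the set of extensions of one labeled word. Two such sets are nested or disjoint, so no two points are shattered.

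If every ordering lies in $\mathcal W$, then playing the labeled word seen so far witnesses Definition 2.1.

Conversely, present a shuffle-shattered multiset in any order $x_1,\ldots,x_k$, and always follow the label $1$. Let $a_i$ be the witness used at step $i$, and let $\pi_i$ be $a_i$ followed by $(x_i,1)$. Both labels must be possible at step $i+1$. This forces $\pi_{i+1}$ to be a proper extension of $\pi_i$. The final class is nonempty, so $x_1\cdots x_k$ is a subsequence of a word in $\mathcal W$. ∎

**Proof of Part 1.** Let $\mathcal W$ consist of all words with distinct letters. By Lemma B.1, the multiset $\{x,x\}$ is never shuffle-shattered, so every slice has Littlestone dimension at most $1$. Every finite set of distinct points is shuffle-shattered, so Theorem 3.1 applies. ∎

**Proof of Part 2.** Formally, $\mathcal X=\{1,2,\ldots\}$ and $\mathcal A$ is the set of finite binary strings. For each infinite binary string $w$, the prefix rule is $h_w(x,a)=\mathbb 1\{a=w_1\cdots w_x\}$.

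Single points are shuffle-shattered. In a larger multiset, present a largest element first. The label $1$ then determines the slices at all remaining elements. So the shuffle dimension is $1$, and Corollary 3.4 gives $M_T=O(\sqrt T)$.

For the lower bound, let $\mu$ be uniform on $[n]$, where $n=\lfloor\sqrt{T/2}\rfloor$. For $i=1,\ldots,n$ in turn, the adversary waits for $x_t=i$. It then presents $w_1\cdots w_{i-1}1$ with a fair coin as the label, and this label defines $w_i$. In all other rounds it presents the empty string with label $0$.

The expected total wait is $n^2\le T/2$. By Markov's inequality, all $n$ coins are used with probability at least $1/2$. Hence $M_T\ge n/4$. ∎

**Proof of Part 3.** *The words.* Fix $K\ge2$. By Fact 2.5, there is an $n\ge K$ with $\mathrm{DS}(n)\ge n\,\mathrm{DS}(K)$. Take a word attaining $\mathrm{DS}(n)$, and cut from it $n$ consecutive blocks of length $\mathrm{DS}(K)$. Since $\mathrm{DS}(K-1)<\mathrm{DS}(K)$, each block has at least $K$ distinct letters. In each block, keep one occurrence of each of $K$ distinct letters, and delete everything else.

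Next, divide the occurrences of each letter into consecutive groups of size $K$, with the last group possibly smaller. Give each group its own new letter, and call the resulting word $w_K$. It has these properties:

- It consists of $n$ blocks of $K$ distinct letters each.
- It uses at most $n+nK/K=2n$ letters, and each occurs at most $K$ times.
- It has no subsequence $uvuvu$ with $u\ne v$. Two groups of the same original letter cannot alternate, and any other alternation would appear in the original word.

Use disjoint alphabets for different $K$. Let $\mathcal W$ consist of all words with distinct letters that are subsequences of some $w_K$.

*The dimension is finite.* Suppose a multiset of size $k$ is shuffle-shattered. By Lemma B.1, its elements are distinct, and all $k!$ orderings are subsequences of a single $w_K$. Delete all other letters from $w_K$ and merge equal adjacent letters. The result still contains every ordering, and has length at most $\mathrm{DS}(k)$. Thus
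$$(k/\mathrm e)^k\le k!\le\binom{\mathrm{DS}(k)}{k}\le\big(\mathrm e\,\mathrm{DS}(k)/k\big)^k,$$
so $\mathrm{DS}(k)\ge k^2/\mathrm e^2$. By Fact 2.5, $k$ is at most an absolute constant.

*The lower bound.* Let $\mu$ be uniform on the letters of $w_K$. The adversary goes through the blocks in order. It skips a block if more than $K/2$ of its letters have already been accepted. Otherwise it passes until an unaccepted letter of the block arrives, accepts that letter, and moves to the next block.

Each wait has mean at most $4n/K$. Let $T=\lceil8n^2/K\rceil$. By Markov's inequality, all blocks are processed within $T$ rounds with probability at least $1/2$.

Suppose this happens, and let $s$ be the number of accepted letters. These letters have at most $sK$ occurrences, so at most $2s$ blocks are skipped. Thus $n\le3s$. The expected number of accepted letters is therefore at least $n/6$. Since $T\le9n^2/K$,
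$$M_T(\mathcal H(\mathcal W))\ge\frac n{12}\ge\frac{\sqrt{KT}}{36}.$$
As $K$ was arbitrary and $T\ge8K$, the claim follows. ∎
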